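\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Control by two impulses]{Control of Neutral Integro-Differential Equations with Fading Memory by Two Local Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider semilinear impulsive neutral integro-differential equations with a sectorial principal operator of compact resolvent, memory kernels with sectorial Laplace transforms, and an integrably bounded nonlinearity. Gupta and Dabas showed, in a separable reflexive space with uniformly convex dual, that approximate controllability passes from the linear to the semilinear system. They used a distributed control together with all the impulses. We obtain finite-approximate controllability in every Banach space, and prove that two impulses alone suffice when the controls and jumps act in a local subspace on which the kernels are scalar and not too singular. The two instants must be such that two scalar entire functions have no common zero. For the heat equation with scalar memory of singularity order $\beta<1/2$, two impulses in any open set suffice, except for countably many pairs of instants. In $L^2$, with nontrivial memory and instants outside a discrete set, one interior impulse does not suffice. The condition $\beta<1/2$ cannot be relaxed to $\beta\le1/2$.
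\end{abstract}
\maketitle

\section{Introduction}

In a conductor with fading memory, the internal energy and the heat flux depend on the whole history of the temperature. The theories of Gurtin and Pipkin \cite{GP} and Nunziato \cite{Nu} lead to equations such as
\begin{equation}\label{heat}
\frac{\partial}{\partial t}\Big[x(t)+\int_{-\infty}^t g(t-s)x(s)\dd s\Big]
=\Delta x(t)+\int_{-\infty}^t\big[n(t-s)\Delta x(s)+\ell(t-s)x(s)\big]\dd s+f(t,x_t),
\end{equation}
where $x_t(\vartheta)=x(t+\vartheta)$ for $\vartheta\le0$. Lunardi \cite{Lu} studied the linear model. Dos Santos, Henr\'iquez and Hern\'andez \cite{DHH} constructed a resolvent operator for its abstract version, and Arora and Nandakumaran \cite{AN} used this operator to study approximate controllability.

Let $\X$ and $\U$ be real Banach spaces, $J=[0,b]$, and $0<t_1<\dots<t_m<b$. We are concerned with the impulsive system
\begin{equation}\label{P}
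\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\Big[x(t)+\int_{-\infty}^tG(t-s)x(s)\dd s\Big]
&=Ax(t)+\int_{-\infty}^tN(t-s)x(s)\dd s\\
&\qquad+Bu(t)+f(t,x_t),\qquad t\in J\setminus\{t_1,\dots,t_m\},\\
x(t_k^+)-x(t_k)&=D_kx(t_k)+E_kv_k,\qquad k=1,\dots,m,\\
x_0&=\psi\in\mathfrak B.
\end{aligned}
\end{equation}
Here $B,E_k\in\mathcal L(\U;\X)$ and $D_k\in\mathcal L(\X)$. The control is $(u,v)\in\mathcal U:=L^2(J;\U)\times\U^m$.

The main theorem of Gupta and Dabas \cite[Theorem 3.2]{GD} states that \eqref{P} is approximately controllable if its linear part is, $A$ has compact resolvent, and $f$ is integrably bounded. There $\X$ is separable and reflexive with uniformly convex dual, $\U$ is a Hilbert space, and the control uses $u$ and all the $v_k$. Asadzade and Mahmudov \cite{AM} treat finite-approximate controllability of impulsive systems without memory in Hilbert spaces. Jindal, Arora and Mohan \cite{JAM} treat neutral inclusions without impulses in spaces with uniformly convex dual. These theorems take controllability of the linear part as a hypothesis, and do not say how much of the control is needed.

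Our main result is Theorem \ref{main}. It keeps the three hypotheses of \cite{GD}, allows arbitrary Banach spaces, and has three parts.
\begin{enumerate}
\item[(i)] Approximate controllability of the linear part is equivalent to finite-approximate controllability of \eqref{P}. This contains the theorem of \cite{GD}.
\item[(ii)] Suppose that the controls and jumps act in a \emph{local subspace} $\V$ (Definition \ref{local}), in which $E_{m-1}$ and $E_m$ have dense range. Then one may take $u=0$ and use only the last two impulses. For each $t_m$, at most countably many values of $t_{m-1}$ are excluded. The kernels must be scalar on $\V$, but may be operator-valued elsewhere.
\item[(iii)] If, in addition, the kernels are scalar on all of $\X$, then controllability by two impulses is characterized by the memory-free semigroup and a scalar test on the eigenvalues of $A$.
\end{enumerate}
The model of a local subspace is $L^p(\omega)\subset L^p(\Omega)$, where $\omega$ is any open subset of $\Omega$. For \eqref{heat}, Section \ref{app} shows that the number two, the overlap of the two supports, and our restriction on the singularity of the kernels are all needed.

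Part (i) rests on a standard compactness argument, in the spirit of Naito and Seidman \cite{NS}. The exact finite-dimensional constraints are those considered by Zuazua \cite{Zu}. The new content is in (ii), (iii) and Section \ref{app}, and the closest earlier results are the following.

Without memory, one localized impulse controls the heat equation approximately; see Phung, Wang and Xu \cite{PWX}. With memory, Halanay and Pandolfi \cite{HP} proved approximate controllability by controls acting during a time interval. Ma, Wang and Zhang \cite{MWZ} proved an observability inequality at finitely many instants for the heat equation with lower-order memory. Their geometric condition makes the observation regions cover the domain, and their backward uniqueness condition corresponds to our eigenvalue test. We obtain no inequality, but we use only two instants and an arbitrarily small region.

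Our splitting of the scalar resolvent is analogous to the flow decomposition of Wang, Zhang and Zuazua \cite{WZZ}. Testing against all powers of a local operator is a device known from fractional inverse problems \cite{FGKU}. We first prove a uniqueness theorem from two instants, then transfer it to the semilinear system, and finally apply it to \eqref{heat}.

\section{Preliminaries}

Spaces are complexified where needed, $\langle\cdot,\cdot\rangle$ is the bilinear duality, and a hat denotes the Laplace transform. The following assumption is in force throughout. It is implied by conditions (Cd1)--(Cd3) of \cite{AN}, which are assumed in \cite{GD}.
\begin{enumerate}
\item[(K)] $A$ generates an analytic $C_0$-semigroup $T(t)$. The kernels $G(t)\in\mathcal L(\X)$ and $N(t)\in\mathcal L(D(A);\X)$ are strongly measurable, with norms dominated by a Laplace transformable function. The transforms $\widehat G,\widehat N$ extend holomorphically to a sector
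\[
\Lambda=\{\lambda\ne a_0:|\arg(\lambda-a_0)|<\theta_0\},\qquad a_0>0,\quad \pi/2<\theta_0<\pi,
\]
and tend to zero there in norm as $|\lambda|\to\infty$.
\end{enumerate}
After increasing $a_0$ and decreasing $\theta_0$, a Neumann series shows that
\begin{equation}\label{F}
\mathcal F(\lambda):=\big(\lambda+\lambda\widehat G-A-\widehat N\big)^{-1}
=(\lambda-A)^{-1}\big[I+(\lambda\widehat G-\widehat N)(\lambda-A)^{-1}\big]^{-1}
\end{equation}
is holomorphic in $\Lambda$ and $\|\mathcal F(\lambda)\|\le C/|\lambda|$. Also $\lambda\mathcal F(\lambda)\to I$ strongly as $\lambda\to+\infty$.

Fix $\theta\in(\pi/2,\theta_0)$ and put $\Sigma_a=\{a+\rho e^{i\alpha}:\rho\ge0,\ |\alpha|\le\theta\}$. Let $\Gamma_a$ be its boundary, oriented upwards. The complement of $\Sigma_a$ is a sector of opening less than $\pi$.

We use the standard inversion theorem for sectorial transforms; see \cite[Section 2.6]{ABHN}. A function $\Phi$ that is holomorphic and $O(|\lambda|^{\beta-1})$ in $\Lambda$, where $0\le\beta<1$, is the Laplace transform of
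\[
t\mapsto\frac1{2\pi i}\int_{\Gamma_a}e^{\lambda t}\Phi(\lambda)\dd\lambda\qquad(a>a_0).
\]
This function is real-analytic for $t>0$ and exponentially bounded at infinity. It is $O(t^{-\beta})$ at zero, as one sees on the contour $\Gamma_{a+1/t}$. If $\beta=0$, its limit at zero is $\lim_{\lambda\to+\infty}\lambda\Phi(\lambda)$ whenever the latter exists. In particular, the resolvent operator of \cite{DHH,AN} is
\begin{equation}\label{R}
\R(t)=\frac1{2\pi i}\int_{\Gamma_a}e^{\lambda t}\mathcal F(\lambda)\dd\lambda\quad(t>0),\qquad\R(0)=I.
\end{equation}
It is strongly continuous for $t\ge0$ and norm continuous for $t>0$. If $A$ has compact resolvent, \eqref{F} and \eqref{R} show that $\R(t)$ is compact for $t>0$.

\subsection{Local subspaces}

\begin{definition}\label{local}
A closed subspace $\V\subset\X$ is \emph{local} if there are $\beta\in[0,1)$, real Laplace transformable kernels $g,n,\ell$, and a dense subspace $\V_0$ of $\V$, contained in $D(A)$, with the following properties.
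\begin{enumerate}
\item[(L1)] $A\V_0\subset\V_0$, and for $\eta\in\V_0$,
\begin{equation}\label{scalar}
G(t)\eta=g(t)\eta,\qquad N(t)\eta=n(t)A\eta+\ell(t)\eta.
\end{equation}
\item[(L2)] $\widehat g,\widehat n,\widehat\ell$ extend holomorphically to a sector of the form $\Lambda$ and are $O(|\lambda|^{\beta-1})$ there.
\item[(L3)] $\|A^k\eta\|^{\beta/k}=o(k)$ as $k\to\infty$, for every $\eta\in\V_0$.
\end{enumerate}
We say that the \emph{kernels are scalar} if \eqref{scalar} holds for all $\eta\in D(A)$.
\end{definition}

Condition (L2) allows singularities of order $t^{-\beta}$ at zero. Condition (L3) is void when $\beta=0$. Shrinking $\Lambda$, we assume that the same sector serves in (K) and (L2), and that $|\widehat n|\le1/2$ on it. Put
\[
Q(\lambda)=1+\widehat n(\lambda),\qquad
P(\lambda)=\frac{\lambda+\lambda\widehat g(\lambda)-\widehat\ell(\lambda)}{Q(\lambda)}=\lambda+O(|\lambda|^\beta).
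\]
For $z\in\mathbb C$, let $r(t,z)=r_t(z)$ solve the scalar problem
\begin{equation}\label{r}
\frac{\mathrm d}{\mathrm dt}\,[r+g*r]=z\,(r+n*r)+\ell*r,\qquad r(0,z)=1,
\end{equation}
where $*$ denotes convolution on $(0,t)$. Its Laplace transform is $1/(Q(P-z))$. Hence $r(\cdot,z)$ is real-analytic on $(0,\infty)$ and, since $r(0,z)=1$, has at most countably many zeros.

\subsection{Phase space and mild solutions}

Let $\mathcal{PC}$ be the Banach space of functions $J\to\X$ that are continuous off the points $t_k$, and are left continuous with right limits at these points. It carries the supremum norm.

The phase space $\mathfrak B$ is a seminormed space of functions $(-\infty,0]\to\X$. We use only the following properties. If $x_0\in\mathfrak B$ and $x|_J\in\mathcal{PC}$, then $t\mapsto x_t$ is a strongly measurable map from $J$ to $\mathfrak B$. If also $x_0=0$, then $\|x_t\|_{\mathfrak B}\le C\|x\|_{\mathcal{PC}}$. As in \cite{AN,GD}, we consider only histories $\psi$ for which
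\[
f_1(t)=-\int_{-\infty}^0G(t-s)\psi(s)\dd s,\qquad f_2(t)=\int_{-\infty}^0N(t-s)\psi(s)\dd s
\]
are defined, $f_1$ is differentiable, and $f_1',f_2\in L^1(J;\X)$.

For $\xi\in\X$, $w\in L^1(J;\X)$ and $v\in\U^m$, the equation
\begin{equation}\label{S}
x(t)=\R(t)\xi+\int_0^t\R(t-s)w(s)\dd s+\sum_{t_k<t}\R(t-t_k)\big[D_kx(t_k)+E_kv_k\big]
\end{equation}
determines $x$ successively on $[0,t_1],(t_1,t_2],\dots,(t_m,b]$. This defines a bounded linear map $(\xi,w,v)\mapsto x=\mathcal S(\xi,w,v)\in\mathcal{PC}$.

\begin{definition}
A \emph{mild solution} of \eqref{P} is a function $x$ with $x_0=\psi$ and
\[
x|_J=\mathcal S\big(\psi(0),\,Bu+f(\cdot,x_{(\cdot)})+f_1'+f_2,\,v\big).
\]
\end{definition}

\begin{rem}\label{restart}
Since $G*x$ is continuous, a jump $y$ of $x$ at $t_k$ adds $y\delta_{t_k}$ to the derivative of $x+G*x$. Taking Laplace transforms then leads to \eqref{S}. The formula in \cite{GD} instead restarts $\R$ at each $t_k$. The two formulas agree when $\R$ is a semigroup. In general they differ, because restarting discards the memory accumulated on $[0,t_k]$. We work with \eqref{S}, but Theorems \ref{transfer} and \ref{main}(i) hold for both formulas.
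\end{rem}

\begin{definition}
Let $\mathcal W$ be a linear subspace of $\mathcal U$. System \eqref{P} is \emph{approximately controllable by $\mathcal W$} if, for all $\psi$, $h\in\X$ and $\epsilon>0$, some control in $\mathcal W$ has a mild solution with $\|x(b)-h\|\le\epsilon$. It is \emph{finite-approximately controllable by $\mathcal W$} if, for any finitely many $\varphi_i\in\X^*$, one can also achieve $\langle x(b)-h,\varphi_i\rangle=0$ for all $i$. We omit ``by $\mathcal W$'' when $\mathcal W=\mathcal U$.
\end{definition}

\subsection{Controllability of the linear system}

Define the control operator $M:\mathcal U\to\X$ and the space $\X[\V]$ by
\[
M(u,v)=\mathcal S(0,Bu,v)(b),\qquad
\X[\V]=\overline{\operatorname{span}}\,\{\R(t)\eta:t\ge0,\ \eta\in\V\}.
\]
We shall show that two values of $t$ are enough to generate $\X[\V]$. In this subsection $\V$ is local. Lemmas \ref{change} and \ref{cauchy} use only (L2), except for \eqref{Hrec}, which uses (L1).

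\begin{lem}\label{change}
For $a$ large, there is a holomorphic function $q$ on a neighbourhood of $\Sigma_{a-1}$, with values in $\Lambda$, such that
\[
P(q(z))=z,\qquad q(z)=z+O(|z|^\beta),\qquad q'(z)=1+O(|z|^{\beta-1}).
\]
Put
\[
e_t(z)=\frac{q'(z)}{Q(q(z))}\,e^{tq(z)},\qquad H(z)=Q(q(z))\,\mathcal F(q(z)).
\]
On $\Sigma_{a-1}$, the function $e_t$ has no zeros, $|e^{-tz}e_t(z)|\le Ce^{Ct|z|^\beta}$, and $\|H(z)\|\le C/|z|$. Moreover,
\begin{gather}
\R(t)=\frac1{2\pi i}\int_{\Gamma_{a'}}e_t(\zeta)H(\zeta)\dd\zeta\qquad(t>0,\ a'\ge a-1),\label{RH}\\
zH(z)\eta=\eta+H(z)A\eta\qquad(\eta\in\V_0).\label{Hrec}
\end{gather}
If the kernels are scalar, then $H(z)=(z-A)^{-1}$.
\end{lem}

\begin{proof}
Since $\theta<\theta_0$, there is a small $\delta>0$ such that, for $a$ large and $z\in\Sigma_{a-2}$, the disc $|\lambda-z|\le2\delta|z|$ lies in $\Lambda$ and $|P(\lambda)-\lambda|<\delta|z|$ on it. By Rouch\'e's theorem, $P(\lambda)=z$ has exactly one root $q(z)$ with $|q(z)-z|<\delta|z|$. This root is simple, so it depends holomorphically on $z$. We have $q(z)-z=q(z)-P(q(z))=O(|z|^\beta)$. Cauchy's estimate gives $P'(q(z))=1+O(|z|^{\beta-1})$, and $q'=1/P'(q)$. The assertions on $e_t$ and $\|H\|$ follow.

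The contour in \eqref{R} can be deformed to $q(\Gamma_{a'})$ within these discs, and the substitution $\lambda=q(\zeta)$ gives \eqref{RH}. Finally, \eqref{scalar} and analytic continuation give
\[
(\lambda+\lambda\widehat G-A-\widehat N)\eta=Q(\lambda)\big(P(\lambda)\eta-A\eta\big).
\]
Apply $\mathcal F(\lambda)$ with $\lambda=q(z)$ to obtain \eqref{Hrec} and the last assertion.
\end{proof}

Fix such an $a>2$. Let $t>0$, and let $h$ be holomorphic near $\Sigma_{a-1}$ and bounded on it. Set
\[
\mathcal C_t[h](z)=\frac1{2\pi i}\int_{\Gamma_{a'}}\frac{e_t(\zeta)h(\zeta)}{\zeta-z}\dd\zeta,
\qquad a'\ge a-1,\quad z\notin\Sigma_{a'}.
\]
By Cauchy's theorem the value does not depend on $a'$, so $\mathcal C_t[h]$ is entire. Inverting the Laplace transform in \eqref{r} and substituting $\lambda=q(\zeta)$ gives $r_t=\mathcal C_t[1]$.

\begin{lem}\label{cauchy}
The function $\mathcal C_t[h]$ is of exponential type, and
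\[
|\mathcal C_t[h](z)-e_t(z)h(z)|\le C_t\sup_{\Sigma_{a-1}}|h|\qquad(z\in\Sigma_a).
\]
In particular, $r_t-e_t$ is bounded on $\Sigma_a$, and $r_t\not\equiv0$.
\end{lem}

\begin{proof}
Given $z$, take $a'=a+(1+|z|)/\sin\theta$. Then $z$ is at distance at least $1$ from $\Sigma_{a'}$, and
\[
|e_t(a'+\rho e^{\pm i\theta})|\le Ce^{Ca'}e^{t\rho\cos\theta+C\rho^\beta}.
\]
As $\cos\theta<0$ and $\beta<1$, integration gives $|\mathcal C_t[h](z)|\le Ce^{C|z|}$.

For $z\in\Sigma_a$, move the contour to $\Gamma_{a-1}$. The pole at $\zeta=z$ contributes $e_t(z)h(z)$. In the remaining integral, $|\zeta-z|\ge\sin\theta$ and $e_t$ is integrable, which proves the estimate. Finally, $r_t\not\equiv0$ because $e_t$ is unbounded on $[a,\infty)$.
\end{proof}

The next lemma separates different exponentials.

\begin{lem}\label{separate}
Let $0=\sigma_0<\sigma_1<\dots<\sigma_k$. Let $\Phi_0,\dots,\Phi_k$ be holomorphic near $\Sigma_a$ and $O(|z|^{-L})$ on $\Sigma_a$ for every $L$. If
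\[
W(z)=\sum_{j=0}^ke^{\sigma_jz}\Phi_j(z)
\]
extends to an entire function of exponential type, then every $\Phi_j$ vanishes identically.
\end{lem}

\begin{proof}
The function $W$ is bounded on $\Gamma_a$. By the Phragm\'en--Lindel\"of theorem it is bounded on $\mathbb C\setminus\Sigma_a$, since this sector has opening less than $\pi$. Closing the contour to the left gives $\int_{\Gamma_a}e^{sz}W(z)\dd z=0$ for $s>0$. Thus the functions
\[
y_j(s)=\frac1{2\pi i}\int_{\Gamma_a}e^{sz}\Phi_j(z)\dd z\qquad(s\ge0)
\]
satisfy
\begin{equation}\label{shift}
y_0(s)+\sum_{j\ge1}y_j(s+\sigma_j)=0\qquad(s>0).
\end{equation}
Each $y_j$ is real-analytic on $(0,\infty)$ and smooth on $[0,\infty)$. All its derivatives vanish at $0$, because closing the contour to the right gives $\int_{\Gamma_a}z^\nu\Phi_j(z)\dd z=0$ for every integer $\nu\ge0$.

The sum over $j\ge1$ in \eqref{shift} is real-analytic on $(-\sigma_1,\infty)$, and by \eqref{shift} its Taylor series at $0$ is zero. It therefore vanishes on $(-\sigma_1,\infty)$, and $y_0=0$. After a translation by $\sigma_1$, we have a relation of the form \eqref{shift} with one term fewer. By induction, all $y_j$ vanish. Since $\Phi_j$ is the Laplace transform of $y_j$, the lemma follows.
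\end{proof}

\begin{thm}\label{two}
Let $\V$ be local and $0<\sigma<\tau$. If $r_\sigma$ and $r_\tau$ have no common zero in $\mathbb C$, then
\[
\overline{\R(\sigma)\V+\R(\tau)\V}=\X[\V].
\]
If the kernels are scalar and $A$ has compact resolvent, it is enough that no eigenvalue of $A$ be a common zero.
\end{thm}

\begin{proof}
Let $\varphi\in\X^*$ annihilate $\R(\sigma)\V$ and $\R(\tau)\V$. By the Hahn--Banach theorem, it suffices to show that $\varphi$ annihilates $\X[\V]$. For $\eta\in\V_0$ and $t\in\{\sigma,\tau\}$, define
\[
h_\eta(z)=\langle H(z)\eta,\varphi\rangle,\qquad F_t^\eta=r_t\,h_\eta-\mathcal C_t[h_\eta].
\]

\textbf{Step 1: Decay of $F_t^\eta$.} Write $F_t^\eta=(r_t-e_t)h_\eta-(\mathcal C_t[h_\eta]-e_th_\eta)$. Lemma \ref{cauchy} gives $|F_t^\eta|\le C\|\eta\|$ on $\Sigma_a$, with $C$ independent of $\eta$.

By \eqref{Hrec}, $zh_\eta(z)=\langle\eta,\varphi\rangle+h_{A\eta}(z)$. Writing $z=\zeta-(\zeta-z)$ under the integral and using \eqref{RH}, we find
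\[
z\,\mathcal C_t[h_\eta](z)=\langle\eta,\varphi\rangle r_t(z)+\mathcal C_t[h_{A\eta}](z)-\langle\R(t)\eta,\varphi\rangle.
\]
The last term is zero, so $zF_t^\eta(z)=F_t^{A\eta}(z)$. Since $A\V_0\subset\V_0$, we may iterate:
\begin{equation}\label{flat}
|F_t^\eta(z)|\le C\,\|A^k\eta\|\,|z|^{-k}\qquad(z\in\Sigma_a,\ k=0,1,2,\dots).
\end{equation}
We claim that, for every $L>0$,
\begin{equation}\label{decay}
F_t^\eta(z)=O\big(|z|^{-L}e^{-L|z|^\beta}\big)\qquad\text{on }\Sigma_a.
\end{equation}
For $\beta=0$ this follows directly from \eqref{flat}. For $\beta>0$, take $k=\lceil2L|z|^\beta\rceil$. By (L3), $\|A^k\eta\|^{1/k}=o(k^{1/\beta})=o(|z|)$. So for large $|z|$, the right side of \eqref{flat} is at most $Ce^{-k}\le Ce^{-2L|z|^\beta}$. This proves \eqref{decay}.

\textbf{Step 2: Vanishing of $F_t^\eta$.} The terms containing $r_\sigma r_\tau h_\eta$ cancel in
\[
W:=r_\tau F_\sigma^\eta-r_\sigma F_\tau^\eta
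=r_\sigma\,\mathcal C_\tau[h_\eta]-r_\tau\,\mathcal C_\sigma[h_\eta].
\]
Hence $W$ is entire and of exponential type. On $\Sigma_a$ we have $W=\Phi_0+e^{\sigma z}\Phi_1+e^{\tau z}\Phi_2$, where
\[
\Phi_0=(r_\tau-e_\tau)F_\sigma^\eta-(r_\sigma-e_\sigma)F_\tau^\eta,\qquad
\Phi_1=-e^{-\sigma z}e_\sigma F_\tau^\eta,\qquad
\Phi_2=e^{-\tau z}e_\tau F_\sigma^\eta.
\]
By \eqref{decay} and Lemmas \ref{change} and \ref{cauchy}, these functions are $O(|z|^{-L})$ for every $L$. Lemma \ref{separate} gives $\Phi_1=\Phi_2=0$. As $e_\sigma$ and $e_\tau$ have no zeros, $F_\sigma^\eta=F_\tau^\eta=0$.

\textbf{Step 3: Vanishing of $h_\eta$.} We now have
\[
h_\eta=\frac{\mathcal C_\sigma[h_\eta]}{r_\sigma}=\frac{\mathcal C_\tau[h_\eta]}{r_\tau}.
\]
So $h_\eta$ extends meromorphically to $\mathbb C$, and every pole is a common zero of $r_\sigma$ and $r_\tau$. If the kernels are scalar and $A$ has compact resolvent, then $h_\eta(z)=\langle(z-A)^{-1}\eta,\varphi\rangle$, so every pole is also an eigenvalue of $A$. Under either hypothesis of the theorem, $h_\eta$ is entire.

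By Lindel\"of's theorem, an entire quotient of two entire functions of exponential type is of exponential type. Moreover $h_\eta=O(1/|z|)$ on $\Sigma_a$. The Phragm\'en--Lindel\"of theorem on $\mathbb C\setminus\Sigma_a$ shows that $h_\eta$ is bounded on $\mathbb C$, so $h_\eta=0$ by Liouville's theorem. By \eqref{RH}, $\langle\R(t)\eta,\varphi\rangle=0$ for all $t>0$, and also for $t=0$ by continuity. Since $\V_0$ is dense in $\V$, the proof is complete.
\end{proof}

\begin{lem}\label{scal}
Suppose that the kernels are scalar.
\begin{enumerate}
\item[(a)] $\X[\V]=\overline{\operatorname{span}}\,\{T(t)\eta:t\ge0,\ \eta\in\V\}$.
\item[(b)] If $A\xi=z\xi$, then $\R(t)\xi=r(t,z)\xi$. If $A^*\varphi=z\varphi$, then $\R(t)^*\varphi=r(t,z)\varphi$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\mathcal F(\lambda)=Q(\lambda)^{-1}(P(\lambda)-A)^{-1}$. By uniqueness of Laplace transforms, a functional annihilates either space in (a) exactly when it annihilates $(z-A)^{-1}\V$ for all large real $z$. The identities in (b) also follow by comparing Laplace transforms.
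\end{proof}

\section{Approximate controllability of semilinear systems}

We use the following hypotheses.
\begin{enumerate}
\item[(H1)] The range of $M$ is dense in $\X$.
\item[(H2)] $A$ has compact resolvent.
\item[(H3)] $f:J\times\mathfrak B\to\X$ is strongly measurable in $t$ and continuous in its second variable for almost every $t$. There is $\gamma\in L^1(J)$ such that $\|f(t,\phi)\|\le\gamma(t)$ for almost every $t$ and all $\phi$.
\item[(H4)] $m\ge2$, the ranges of $B$ and of all $D_k,E_k$ lie in a local subspace $\V$, and the ranges of $E_{m-1}$ and $E_m$ are dense in $\V$.
\end{enumerate}
Hypotheses (H2) and (H3) are those of \cite{GD}. In the setting of that paper, its resolvent condition (H1) is equivalent to density of the range of its control operator \cite[Theorem 2.1]{GD}.

\begin{thm}\label{transfer}
Assume \textnormal{(H2)} and \textnormal{(H3)}. Then every control has a mild solution. For a linear subspace $\mathcal W\subset\mathcal U$, the following are equivalent:
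\begin{enumerate}
\item[(a)] $M\mathcal W$ is dense in $\X$;
\item[(b)] system \eqref{P} is approximately controllable by $\mathcal W$;
\item[(c)] system \eqref{P} is finite-approximately controllable by $\mathcal W$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (c) implies (b). For a fixed history, (H3) shows that all final states lie within a fixed distance of $M\mathcal W$. A nonzero functional vanishing on $M\mathcal W$ would be bounded on these states, so they could not be dense. Hence (b) implies (a). We prove that (a) implies (c).

\textbf{Step 1: Compactness.} Let $\mathcal K=\{w\in L^1(J;\X):\|w(t)\|\le\gamma(t)\text{ a.e.}\}$. For $\delta>0$, put $\R_\delta(t)=\R(\max\{t,\delta\})$. This is a norm continuous family of compact operators on $J$, so the images of the unit ball lie in one compact set.

The functions $\R_\delta*w$, $w\in\mathcal K$, take values in a fixed multiple of the closed absolutely convex hull of that set, which is compact. They are equicontinuous, since $\R_\delta$ is uniformly continuous and $\gamma$ is integrable. By the Arzel\`a--Ascoli theorem they form a relatively compact subset of $C(J;\X)$. Also
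\[
\sup_{w\in\mathcal K}\|(\R-\R_\delta)*w\|_\infty
\le C\sup_{t\in J}\int_{\max\{t-\delta,0\}}^t\gamma(s)\dd s\longrightarrow0\qquad(\delta\to0).
\]
Thus $\R*\mathcal K$ is relatively compact. By \eqref{S}, $\mathcal S(0,w,0)$ is the image of $\R*w$ under a bounded linear map. The closure $\mathcal Q$ of $\mathcal S(0,\mathcal K,0)$ in $\mathcal{PC}$ is therefore compact and convex. Its elements vanish at $t=0$.

\textbf{Step 2: Choice of the control.} Fix $\psi$, $h$, $\epsilon$ and functionals $\varphi_1,\dots,\varphi_j$, which we may take linearly independent. Let $\Pi=(\varphi_1,\dots,\varphi_j):\X\to\mathbb R^j$. By (a), $\Pi M\mathcal W=\mathbb R^j$. Choose a linear map $L:\mathbb R^j\to\mathcal W$ with $\Pi ML=I$, and put $\delta=\epsilon/(1+\|ML\Pi\|)$. Set
\[
x^0=\mathcal S(\psi(0),f_1'+f_2,0),\qquad K=\{h-x^0(b)-y(b):y\in\mathcal Q\}.
\]
Cover the compact set $K$ by finitely many open balls of radius $\delta$ with centres $Mc_i$, where $c_i\in\mathcal W$. Take a continuous partition of unity $(\alpha_i)$ on $K$ subordinate to this cover, and define
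\[
\kappa_0(\xi)=\sum_i\alpha_i(\xi)c_i,\qquad
\kappa(\xi)=\kappa_0(\xi)+L\Pi\big(\xi-M\kappa_0(\xi)\big).
\]
Then $\kappa:K\to\mathcal W$ is continuous, and
\begin{equation}\label{select}
\|M\kappa(\xi)-\xi\|\le\epsilon,\qquad\Pi\big(M\kappa(\xi)-\xi\big)=0.
\end{equation}

\textbf{Step 3: Fixed point.} For $y\in\mathcal Q$, put
\[
(u^y,v^y)=\kappa\big(h-x^0(b)-y(b)\big),\qquad x^y=x^0+y+\mathcal S(0,Bu^y,v^y),
\]
and extend $x^y$ by $\psi$ to negative times. The map $y\mapsto\mathcal S(0,f(\cdot,x^y_{(\cdot)}),0)$ sends $\mathcal Q$ into itself. It is continuous by (H3), the properties of $\mathfrak B$, and dominated convergence. Schauder's theorem gives a fixed point $y$.

Then $x^y$ is a mild solution for the control $(u^y,v^y)$. With $\xi=h-x^0(b)-y(b)$ we have $x^y(b)-h=M\kappa(\xi)-\xi$, so \eqref{select} proves (c). Taking $\kappa$ constant in this step gives a mild solution for any prescribed control.
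\end{proof}

For the restarted formula of Remark \ref{restart}, $\mathcal S$ is still bounded and linear. Also, $\mathcal S(0,w,0)$ is a bounded linear function of the finitely many convolutions $\R*(\chi_{I}w)$, where $I$ runs over the intervals $[0,t_1],\dots,(t_m,b]$. So the same proof applies.

We now state the main result. Put
\[
\sigma=b-t_m,\qquad\tau=b-t_{m-1},\qquad
\mathcal W_2=\{(u,v)\in\mathcal U:u=0,\ v_k=0\text{ for }k\le m-2\}.
\]

\begin{thm}\label{main}
Let $\X$ and $\U$ be arbitrary real Banach spaces, and assume \textnormal{(K)}, \textnormal{(H2)} and \textnormal{(H3)}.
\begin{enumerate}
\item[(i)] Hypothesis \textnormal{(H1)}, approximate controllability of \eqref{P}, and finite-approximate controllability of \eqref{P} are equivalent.
\item[(ii)] Assume \textnormal{(H1)} and \textnormal{(H4)}. If $r_\sigma$ and $r_\tau$ have no common zero, then \eqref{P} is finite-approximately controllable by $\mathcal W_2$, that is, by the last two impulses alone. For each $t_m$, the condition on the zeros holds for all but countably many $t_{m-1}$.
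\item[(iii)] Assume \textnormal{(H4)} and that the kernels are scalar. Then \eqref{P} is finite-approximately controllable by $\mathcal W_2$ if and only if the spaces $T(t)\V$, $t\ge0$, span a dense subspace of $\X$ and
\begin{equation}\label{test}
|r(\sigma,z)|+|r(\tau,z)|>0\qquad\text{for every eigenvalue $z$ of }A.
\end{equation}
Condition \eqref{test} fails for at most countably many pairs $(\sigma,\tau)$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is Theorem \ref{transfer} with $\mathcal W=\mathcal U$.

Assume (H4). For a control in $\mathcal W_2$, formula \eqref{S} gives
\[
M(0,v)=\R(\tau)E_{m-1}v_{m-1}+\R(\sigma)\big[D_m\R(\tau-\sigma)E_{m-1}v_{m-1}+E_mv_m\big].
\]
Taking $v_{m-1}=0$ shows that $\overline{M\mathcal W_2}$ contains $\R(\sigma)\V$. Since $D_m\X\subset\V$, it then contains $\R(\tau)\V$ as well. Therefore
\begin{equation}\label{MW}
\overline{M\mathcal W_2}=\overline{\R(\sigma)\V+\R(\tau)\V}\subset\X[\V].
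\end{equation}

(ii) By \eqref{S} and (H4), the whole range of $M$ lies in $\X[\V]$. So (H1) gives $\X[\V]=\X$. By \eqref{MW} and Theorem \ref{two}, $M\mathcal W_2$ is dense, and Theorem \ref{transfer} applies. For fixed $\sigma$, the nonzero entire function $r_\sigma$ has at most countably many zeros $z$. For each of them, $r(\tau,z)=0$ for at most countably many $\tau$.

(iii) Sufficiency follows from Lemma \ref{scal}(a), Theorem \ref{two}, \eqref{MW} and Theorem \ref{transfer}. Conversely, suppose that $M\mathcal W_2$ is dense. The first condition follows from \eqref{MW} and Lemma \ref{scal}(a). By (H2), every eigenvalue $z$ of $A$ is an eigenvalue of $A^*$. If \eqref{test} failed at $z$, a corresponding eigenvector of $A^*$ would annihilate $M\mathcal W_2$, by Lemma \ref{scal}(b). This is impossible. Finally, $A$ has at most countably many eigenvalues $z$, and each $r(\cdot,z)$ has at most countably many zeros.
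\end{proof}

\begin{rem}
In (ii), hypothesis (H1) and the assumptions on $B$, $D_1,\dots,D_{m-1}$ and $E_1,\dots,E_{m-2}$ serve only to give $\X[\V]=\X$. Once this equality is known, those operators may be arbitrary. Some condition such as (H4) is needed: if the $E_k$ have finite rank, then $M\mathcal W_2$ is finite-dimensional.
\end{rem}

\section{Application}\label{app}

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary. Take $\X=\U=L^p(\Omega)$ with $1\le p<\infty$, and let $A$ be the Dirichlet Laplacian. It generates an analytic semigroup and has compact resolvent, also for $p=1$; see \cite{Ou}. We consider \eqref{heat} with the conditions
\begin{equation}\label{ex}
x|_{\partial\Omega}=0,\qquad x_0=\psi,\qquad x(t_k^+)-x(t_k)=D_kx(t_k)+\chi_{\omega_k}v_k.
\end{equation}
There is no distributed control. The sets $\omega_k\subset\Omega$ are nonempty and open. Each $D_k$ is bounded with range in $L^p(\omega_k)$; examples are $D_k=0$ and the local reset $D_k=-\chi_{\omega_k}$.

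Throughout this section, $f$ satisfies (H3) and $g,n,\ell$ satisfy (L2). Thus (K) holds and the kernels are scalar. The kernels $t^\alpha e^{-\mu t}$ $(\alpha>0)$ and $e^{-\mu t}$ in the example of \cite{GD} satisfy (L2) with $\beta=0$. The singular kernel $t^{-\beta}e^{-\mu t}$ satisfies (L2) with exponent $\beta$.

Any jumps $y_k\in L^p(\omega_k)$ are produced by choosing successively $v_k=y_k-D_kx(t_k)$. Hence
\begin{equation}\label{range}
M\mathcal U=\sum_{k=1}^m\R(b-t_k)L^p(\omega_k).
\end{equation}

\begin{thm}\label{pos}
Let $\beta<1/2$. Suppose that $\omega_i\cap\omega_j\ne\emptyset$ for some $i<j$, and that \eqref{test} holds with $\sigma=b-t_j$ and $\tau=b-t_i$. Then \eqref{heat}, \eqref{ex} is finite-approximately controllable. Condition \eqref{test} excludes at most countably many pairs $(\sigma,\tau)$, and it is necessary when $m=2$.
\end{thm}

\begin{proof}
Let $\omega=\omega_i\cap\omega_j$ and $\V=L^p(\omega)$. Choose $s>1$ with $2s\beta<1$. Let $\V_0$ consist of the Gevrey functions of order $s$ with compact support in $\omega$. This space is dense in $\V$ and invariant under $\Delta$. Its elements satisfy
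\[
\|\Delta^k\eta\|\le C_\eta^{k+1}((2k)!)^s,\qquad\text{so}\qquad\|A^k\eta\|^{\beta/k}=O(k^{2s\beta})=o(k).
\]
Thus $\V$ is local.

If $\varphi\in\X^*$ annihilates $T(t)\V$ for all $t$, then the Dirichlet heat solution with initial value $\varphi$ vanishes on $\omega$ for $t>0$. It is real-analytic in space and $\Omega$ is connected, so it vanishes everywhere. Letting $t\to0$ gives $\varphi=0$. By Lemma \ref{scal}(a), $\X[\V]=\X$.

Theorem \ref{two} and \eqref{range} now give (H1), and Theorem \ref{transfer} applies. The last two assertions follow as in Theorem \ref{main}(iii).
\end{proof}

Call the memory \emph{trivial} if $Q\equiv1$ and $P(\lambda)-\lambda$ is constant. In that case $\R(t)=e^{ct}T(t)$ for some $c$. For nontrivial memory, the overlap in Theorem \ref{pos} cannot be dropped.

\begin{thm}\label{neg}
Let $p=2$, $\beta<1$, and let the memory be nontrivial. There is a set $Z\subset(0,\infty)$, depending only on the kernels and with no accumulation point in $(0,\infty)$, for which the following holds. If $b-t_k\notin Z$ for all $k$, and the closures $\overline{\omega_k}$ are pairwise disjoint subsets of $\Omega$, then $\overline{M\mathcal U}$ has infinite codimension. Hence \eqref{heat}, \eqref{ex} is not approximately controllable. This includes the case $m=1$.
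\end{thm}

\begin{proof}
For $j=0,1$, define the real-analytic functions
\[
\mu_j(t)=\frac1{2\pi i}\int_{\Gamma_a}\zeta^je_t(\zeta)\dd\zeta
=\frac1{2\pi i}\int_{\Gamma_a}e^{\lambda t}\frac{P(\lambda)^j}{Q(\lambda)}\dd\lambda\qquad(t>0).
\]
The contour integral of $e^{\lambda t}$ times a polynomial is zero. So $\mu_0$ is the inverse Laplace transform of $1/Q-1$. If $Q\not\equiv1$, then $\mu_0\not\equiv0$, and we put $\nu=1$. If $Q\equiv1$, then $\mu_0=0$ and $\mu_1$ is the derivative of the inverse transform of $(P(\lambda)-\lambda)/\lambda$. Since the memory is nontrivial, $\mu_1\not\equiv0$, and we put $\nu=2$. Let $Z$ be the zero set of $\mu_{\nu-1}$.

For $z<0$ and $\zeta\in\Gamma_a$, we have $|\zeta-z|\ge|z|\sin\theta$ and
\[
\frac1{\zeta-z}=-\sum_{j=0}^{\nu-1}\frac{\zeta^j}{z^{j+1}}+\frac{\zeta^\nu}{z^\nu(\zeta-z)}.
\]
Since $r_t=\mathcal C_t[1]$, it follows that
\[
r(t,z)=-\mu_{\nu-1}(t)z^{-\nu}+O(|z|^{-\nu-1})\qquad(z\to-\infty).
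\]
By Lemma \ref{scal}(b), $\R(t)$ is self-adjoint and diagonal in the eigenbasis of $A$. Therefore, on $Y=D(A^\nu)$,
\[
\R(b-t_k)A^\nu=-\mu_{\nu-1}(b-t_k)\,(I+K_k).
\]
Here $K_k$ is diagonal with eigenvalues tending to zero, so it is compact on $Y$.

Choose $\rho_k\in C_c^\infty(\Omega)$ equal to $1$ on $\omega_k$ and to $0$ on the other $\omega_j$. Multiplication by $\rho_k$ is bounded on $Y$, by elliptic regularity. Thus $\Theta=I+\sum_k\rho_kK_k$ is a Fredholm operator on $Y$. Its range has finite codimension, so the space of all $y\in Y$ with
\[
\Theta y\in C_c^\infty\Big(\Omega\setminus\bigcup_k\overline{\omega_k}\Big)
\]
is infinite-dimensional. For such $y$, we have $y+K_ky=\Theta y=0$ on $\omega_k$. Hence $\R(b-t_k)A^\nu y$ vanishes on $\omega_k$ for every $k$. By \eqref{range}, $A^\nu y$ is orthogonal to $M\mathcal U$. Since $A^\nu$ is injective, the codimension is infinite. The conclusion on controllability follows from Theorem \ref{transfer}.
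\end{proof}

\begin{rem}
Let $p=2$, $\beta<1/2$, and let the memory be nontrivial. Suppose that the $\omega_k$ are relatively compact in $\Omega$, and that any two of them either meet or have disjoint closures. Theorems \ref{pos} and \ref{neg} show that, when the numbers $b-t_k$ avoid a countable set, the system is approximately controllable if and only if two of the supports meet.
\end{rem}

Finally, Theorem \ref{pos} is false for $\beta=1/2$.

\begin{thm}\label{sharp}
Let $\Omega=(0,\pi)$ and $p=2$. There are real kernels $g,n$, with $\ell=0$, that satisfy \textnormal{(L2)} with $\beta=1/2$ and have both of the following properties.
\begin{enumerate}
\item[(a)] $r(j,z)>0$ for every integer $j\ge1$ and every eigenvalue $z$ of $A$.
\item[(b)] If all $b-t_k$ are integers and all $\omega_k=(0,1)$, then \eqref{heat}, \eqref{ex} is not approximately controllable, whatever the number $m$ of impulses.
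\end{enumerate}
\end{thm}

\begin{proof}
For $|\arg z|<\pi$, put
\[
q_0(z)=z+\tfrac\pi2\sqrt z+\log\big(1+e^{-\pi\sqrt z}\big).
\]
Then $e^{q_0(z)}=2e^z\cosh(\frac\pi2\sqrt z)$ extends to an entire function. In every smaller sector, $q_0(z)=z+O(|z|^{1/2})$ and $q_0'(z)=1+O(|z|^{-1/2})$ at infinity. The Rouch\'e argument of Lemma \ref{change} gives an inverse $P(\lambda)=\lambda+O(|\lambda|^{1/2})$ of $q_0$ on a sector of the form $\Lambda$. It is real for real $\lambda$, by uniqueness of the root. Define
\[
Q(\lambda)=\frac{q_0'(P(\lambda))}{1+1/P(\lambda)},\qquad
\widehat n=Q-1,\qquad\widehat g(\lambda)=\frac{P(\lambda)Q(\lambda)}\lambda-1.
\]
Both $\widehat n$ and $\widehat g$ are $O(|\lambda|^{-1/2})$ and are real on the real axis. They are therefore Laplace transforms of real kernels satisfying (L2) with $\beta=1/2$. For these kernels, $q=q_0$ and $e_t(z)=(1+1/z)e^{tq_0(z)}$.

For an integer $j\ge1$, the function $e_j$ extends meromorphically to $\mathbb C$. Its only pole is at $0$, with residue $2^j$. It decays exponentially as $z\to\infty$ outside $\Sigma_{a'}$. Closing the contour of $\mathcal C_j[1]$ to the left gives
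\[
r(j,z)=\Big(1+\frac1z\Big)2^je^{jz}\cosh^j\big(\tfrac\pi2\sqrt z\big)-\frac{2^j}z.
\]
At the eigenvalue $z=-k^2$, this becomes
\[
r(j,-k^2)=\frac{2^j}{k^2}\Big[1+(k^2-1)e^{-jk^2}\cos^j\frac{\pi k}2\Big].
\]
Since $(k^2-1)e^{-k^2}<1$, we obtain (a).

For odd $k$ we have $r(j,-k^2)=2^j/k^2$. Take a nonzero $y\in C_c^\infty(1,\pi-1)$ that is symmetric about $\pi/2$. Its sine series contains only odd modes. Hence $\varphi=-y''\ne0$ satisfies $\R(j)\varphi=2^jy$, which vanishes on $(0,1)$ for every integer $j\ge1$. By \eqref{range}, $\varphi$ is orthogonal to $M\mathcal U$, and Theorem \ref{transfer} gives (b).
\end{proof}

\section{Concluding remarks and future scope}

With compact resolvent and an integrably bounded nonlinearity, approximate controllability of \eqref{P} is decided by its linear part in every Banach space. Under (H4), and apart from the exceptional instants described above, two impulses do the work of the distributed control and of all the other impulses.

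Three questions remain open here. Our uniqueness proof is qualitative and gives no bound on the size of the impulses. It does not cover kernels that vary in space inside the control region. Finally, Theorem \ref{sharp} uses special kernels and instants, so it does not decide whether two impulses suffice at generic instants when $\beta\ge1/2$.

\end{document}
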